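# Learning Normalized Cuts without Learning the Kernel: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn Normalized Cuts (NCuts) from example partitions when the affinity matrix is an unknown combination of $d$ basis kernels. The *gap* of a partition is the smallest spectral gap of its clusters, divided by the largest fraction of a vertex's degree that leaves its cluster. We show that the problem has a sharp computational threshold at gap 2. At gap $2+\varepsilon$, a polynomial-time online algorithm outputs the exact optimal partition on all but $O(d^4\log(2dR/\varepsilon))$ instances, where the unknown weights lie in $[1,R]$. This bound is independent of the numbers of vertices, clusters and instances. At gap $2-\varepsilon$, no polynomial-time learner exists under the Learning with Errors assumption, even on cycles. Our algorithm never computes kernel weights, and we show that finding them is NP-hard at every constant gap. Instead, it keeps a lifted hypothesis and predicts by solving a zero-sum game between relaxed partitions.

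## 1. Introduction

Normalized Cuts [1] divides a weighted graph into $k$ clusters so that each cluster sends a small share of its weight to the others. The output is only as good as the affinity matrix, and a good matrix is hard to design by hand. It is easier to supply many candidate matrices, one for each feature, together with some correctly partitioned examples. One then hopes to partition *new* graphs as well as the right combination of the candidates would.

Mukherjee, Singh, Peng and Hinrichs [2] proposed to attack this problem through the discrete objective rather than through eigenvectors. They cross-multiply ratios, replace products of weights by a matrix variable, solve a semidefinite program (SDP) whose size depends only on the number of kernels, and round the solution to weights. Their guarantees concern a quadratic surrogate. They leave open the underlying question: if a good combination exists, can an efficient algorithm learn to produce its partitions?

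The obstacle is the normalization. The objective is a sum of $k$ ratios of linear forms in the weights, so the weights consistent with an example form a nonconvex set. Clearing denominators in a comparison of two partitions gives a polynomial of degree $2k$, which has too many coefficients to learn. Moreover, a linearized hypothesis need not correspond to any kernel, so it is unclear how to cluster with it.

We show that a well-separated partition wins a different comparison against every rival, and that this comparison has degree four for every $k$. We then use the comparison directly, without recovering weights. Our main **contributions** are:

- **i.** A polynomial-time algorithm that learns $k$-way NCuts exactly at gap $2+\varepsilon$, with a mistake bound independent of the graph size and of $k$ (Theorem 1).
- **ii.** A matching lower bound. At gap $2-\varepsilon$, learning is cryptographically hard, even on graphs whose optimal cut is easy to compute from the weights (Theorem 3).
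- **iii.** Limits on the two customary approaches. Fitting weights is NP-hard at every constant gap (Theorem 5). Without a gap assumption, the output of the spectral relaxation is cryptographically hard to learn (Theorem 4), whereas the seeded form of the discrete variant from which [2] starts is efficiently learnable (Theorem 2).

### 1.1. Related Work

Methods for learning affinities from example partitions match transition matrices [3], fit eigenvectors or eigenspaces [4, 5], regularize by the eigengap [6], or minimize convex surrogates [2, 7]. To our knowledge, none is known both to run in polynomial time and to predict the optimal normalized cut on new instances.

Data-driven algorithm design gives sample bounds for combining metrics in linkage clustering [8]. Its exact optimizers enumerate regions of parameter space [9], whose number can be exponential in the number of parameters, and several such tuning problems are NP-hard [10]. Cutting-plane methods learn an unknown *linear* objective from its optimal solutions [11]. A skew-symmetric game appears in recent work on that linear problem [12].

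For a *known* kernel, Ling and Strohmer [13] show that an SDP recovers optimal ratio and normalized cuts under a gap condition of our type with constant 4. Boedihardjo, Deng and Strohmer [14] show that the constant 2 certifies optimality for ratio cuts and cannot be lowered. Lemma 1 below is the degree-weighted version of their theorem.

We also use several classical ideas. Deciding by the equilibrium of a skew-symmetric comparison is the method of maximal lotteries [15]. Our relaxation conditions standard partition constraints, including the spanning-tree inequalities of [16], in the manner of lift-and-project [17]. That a larger hypothesis class can evade NP-hardness goes back to [18]. Our cryptographic reductions follow the scheme of [19, 20].

## 2. Problem Statement

An *instance* consists of a set $V$ of $n$ vertices, an integer $2\le k<n$, and symmetric nonnegative matrices $\kappa^{(1)},\dots,\kappa^{(d)}$ whose sum has no zero row. Entries are rational, and after a common scaling we take them to be integers. As in [2], positive semidefiniteness (PSD) is not required. For weights $\alpha$, put

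$$\kappa=\sum_l\alpha_l\kappa^{(l)},\qquad w_p=\sum_q\kappa_{pq},\qquad \operatorname{vol}A=\sum_{p\in A}w_p,\qquad \mathcal C(A,B)=\sum_{p\in A,\,q\in B}\kappa_{pq}.$$

Sums over vertices run over ordered tuples. For a partition $P$ into $k$ nonempty clusters,

$$\operatorname{NCut}(P)=\sum_{A\in P}\frac{\mathcal C(A,V\setminus A)}{\operatorname{vol}A}.$$

Write $p\sim_P q$ if $p$ and $q$ share a cluster. The *leakage* of $P$ is

$$\eta=\max_p\ \frac1{w_p}\sum_{q\not\sim_P p}\kappa_{pq}.$$

Its *connectivity* $\lambda$ is the largest number such that, for all $A\in P$ and $f:A\to\mathbb R$,

$$\operatorname{vol}A\sum_{p,q\in A}\kappa_{pq}(f_p-f_q)^2\ \ge\ \lambda\sum_{p,q\in A}w_pw_q(f_p-f_q)^2.\tag{1}$$

Thus $\lambda$ is the least second eigenvalue of a cluster's Laplacian, normalized by the degrees $w_p$. Summing over coordinates extends (1) to vector-valued $f$. We say that $P$ **has gap $\gamma$** if $\lambda>0$ and $\lambda\ge\gamma\eta$.

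**Objective.** A vector $\alpha^*\in[1,R]^d$ is fixed and hidden. In each round the learner receives an instance, outputs a partition, and is then shown the correct partition. Any discrepancy counts as a mistake. A sequence has gap $\gamma$ if every correct partition has gap $\gamma$ under $\alpha^*$. Instances may be chosen adversarially. The values of $n,k,\lambda,\eta$ may change in every round, and neither degrees nor cluster sizes need be balanced.

We also consider PAC learning, where instances are drawn independently from an arbitrary distribution. An online learner that makes at most $M$ mistakes, and changes state only after mistakes, gives a PAC learner: return the first state that survives $\lceil\xi^{-1}\ln((M+1)/\beta)\rceil$ examples. By a union bound, it has error at most $\xi$ with probability at least $1-\beta$.

Above gap 2, the correct partition is the NCuts optimum.

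**Lemma 1.** *A partition $P$ with gap $\gamma>2$ uniquely minimizes NCut among $k$-partitions.*

**Proof.** Let $Q\ne P$ be a $k$-partition. For each nonempty cell $A\cap B$, with $A\in P$ and $B\in Q$, put $m=\operatorname{vol}(A\cap B)$, $s=m/\operatorname{vol}A$ and $t=m/\operatorname{vol}B$. Summing over cells gives $\sum s=\sum t=k$. Hence

$$\Theta:=\sum s(1-t)=\sum t(1-s)>0.$$

By (1), $\mathcal C(A\cap B,A\setminus B)\ge\lambda m(1-s)$. So edges inside clusters of $P$ contribute at least $\lambda\Theta$ to $\operatorname{NCut}(Q)$.

Let $o=\mathcal C(A\cap B,V\setminus A)\le\eta m$. At most $\eta(\operatorname{vol}B-m)$ of this weight ends in $B$. Its contribution to $\operatorname{NCut}(P)-\operatorname{NCut}(Q)$ is therefore at most

$$\frac{o}{\operatorname{vol}A}-\frac{\big(o-\eta(\operatorname{vol}B-m)\big)_+}{\operatorname{vol}B}.$$

If $t\le\frac12$, this is at most $\eta s\le2\eta s(1-t)$. If $t>\frac12$, it is piecewise linear in $o\in[0,\eta m]$, with corner values $0$, $\eta s(1-t)/t$ and $\eta(s-(2t-1))$. Each is at most $2\eta s(1-t)$. Summing over cells gives $\operatorname{NCut}(Q)-\operatorname{NCut}(P)\ge(\lambda-2\eta)\Theta>0$. ∎

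### 2.1. Comparing two ratios

For $k$-partitions $P\neq Q$, define

$$I(P,Q)=\sum_{\substack{p\sim_Pq\sim_Pr\\ p\not\sim_Qq}}\kappa_{pq}w_r,\qquad W(P,Q)=\sum_{\substack{p\sim_Pq\\ p\not\sim_Qq}}w_pw_q.$$

Neither partition refines the other, so $W(P,Q)$ and $W(Q,P)$ are positive. The ratio $I(P,Q)/W(P,Q)$ measures what $Q$ pays to split the clusters of $P$. Lemma 2 below, with $\delta=0$, gives

$$\frac{I(P,Q)}{W(P,Q)}\ge\lambda,\qquad \frac{I(Q,P)}{W(Q,P)}\le2\eta,$$

where $\lambda$ and $\eta$ both belong to $P$. So a partition $P$ with gap above 2 satisfies

$$I(P,Q)\,W(Q,P)-I(Q,P)\,W(P,Q)>0\qquad\text{for all }Q\ne P.\tag{2}$$

The left side is skew-symmetric in $(P,Q)$ and has degree four in $\alpha$. We now extend (2) to a tractable convex set of rivals.

## 3. Quartic Games & SDP Relaxations

Encode a $k$-partition by the indicators

$$x_{pq}=[p\not\sim q],\qquad y_{pq,st}=[p\not\sim q,\ s\sim t],\qquad z_{pqr,st}=[p\sim q\sim r,\ s\not\sim t].$$

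We build three identities into the notation. The pairs $pq$ and $st$ are unordered; $x_{pp}=y_{pp,st}=y_{pq,pq}=0$; and $y_{pq,ss}=x_{pq}$. The remaining coordinates are free.

For $\delta\ge0$, let $\mathcal M_\delta$ be the set of $\mu=(x,y,z)$ with coordinates in $[0,1]$ that satisfy the following for all indices:

$$y_{pq,st}\le1-x_{st}+\delta,\qquad z_{pqr,st}\le\min(y_{st,pr},\,y_{st,qr})+\delta,\tag{3}$$

$$\big(1-x_{st}-y_{pq,st}\big)_{p,q\in V}+\delta\,\mathrm{Id}\succeq0,\tag{4}$$

$$\big(k\,y_{pq,st}-x_{pq}\big)_{s,t\in V}+\delta\,\mathrm{Id}\succeq0,\tag{5}$$

$$\sum_{\{p,q\}\in T}y_{pq,st}\ge(k-1)(1-x_{st})-\delta\quad\text{for every tree }T\text{ with vertex set }V.\tag{6}$$

Every $k$-partition lies in $\mathcal M_0$. Constraint (3) is immediate. The matrix in (4) is $[s\sim t]$ times the PSD matrix $([p\sim q])_{p,q}$. The matrix in (5) is $[p\not\sim q]$ times $(k[s\sim t]-1)_{s,t}$, which is PSD by Cauchy–Schwarz. For (6), every spanning tree has at least $k-1$ edges between clusters.

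For $\mu,\nu\in\mathcal M_\delta$, define

$$F_\alpha(\mu,\nu)=\sum_{p,q,r,s,t}\kappa_{pq}w_rw_sw_t\;z^{\mu}_{pqr,st}\;y^{\nu}_{pq,st}.$$

On partitions, $F_\alpha(P,Q)=I(P,Q)W(Q,P)$. In general, $F_\alpha(\mu,\nu)$ is a quartic form in $\alpha$ with nonnegative coefficients. Replace each of the $D=\binom{d+3}{4}$ monomials by a coordinate of a vector $Z\in\mathbb R^D$, call the result $F_Z$, and put

$$\Phi_Z(\mu,\nu)=F_Z(\mu,\nu)-F_Z(\nu,\mu).$$

For *every* $Z$, this is a skew-symmetric bilinear form. The minimax theorem therefore gives

$$\min_{\mu\in\mathcal M_\delta}\ \max_{\nu\in\mathcal M_\delta}\Phi_Z(\nu,\mu)=0.\tag{7}$$

We maintain $Z$ by Vaidya's cutting-plane method [21], which has the following guarantee. It proposes points $Z_1,Z_2,\dots\in\mathbb R^D$, and after each $Z_i$ it receives a nonzero vector $g_i$. Suppose that some cube of side $r$ in $[0,\rho]^D$ lies in all the halfspaces $\{Z:g_i\cdot Z\ge g_i\cdot Z_i\}$. Then there are $O(D\log(2D\rho/r))$ steps, each taking polynomial time. We use $\rho=2R^4$.

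### Algorithm

Given an instance, set $U=R\sum_{l,p,q}\kappa^{(l)}_{pq}$ and $\delta=\varepsilon/(100nU^5)$. Let $Z_i$ be the current point.

**Step 1.** Find $\mu=(x,y,z)\in\mathcal M_\delta$ such that $\Phi_{Z_i}(\nu,\mu)\le\delta$ for all $\nu\in\mathcal M_\delta$.

**Step 2.** Put $p$ and $q$ together exactly when $x_{pq}<\frac12$. If this does not define a $k$-partition, output any $k$-partition.

**Step 3.** If the output differs from the correct partition $P$, give the cutting-plane method the coefficient vector of the linear function $Z\mapsto\Phi_Z(P,\mu)$.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $R\ge1$ be rational. For every $\alpha^*\in[1,R]^d$ and every sequence with gap $2+\varepsilon$, the algorithm makes*

$$O\big(d^4\log(2dR/\varepsilon)\big)$$

*mistakes. It is deterministic, and its running time is polynomial in the bit length of the instances, $R$ and $\varepsilon$.*

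The proof rests on two lemmas. Fix a $k$-partition $P$, write $\sim$ for $\sim_P$, and evaluate $\kappa,w,\lambda,\eta$ at $\alpha^*$. Note that $w_p\ge1$ and $\operatorname{vol}V\le U$. For $\mu=(x,y,z)\in\mathcal M_\delta$, put

$$\Delta=\sum_{p\sim q,\ s\not\sim t}y_{pq,st},\qquad \Delta_w=\sum_{p\sim q,\ s\not\sim t}w_pw_qw_sw_t\,y_{pq,st}\ \ge\ \Delta.$$

**Lemma 2.** *We have $F_{\alpha^*}(P,\mu)\ge\lambda\Delta_w-\delta U^4$ and $F_{\alpha^*}(\mu,P)\le2\eta\Delta_w+\delta U^4$.*

**Proof.** Fix $s\not\sim t$. The matrix in (4) is the Gram matrix of vectors $f_p$ with $\|f_p-f_q\|^2=2(y_{pq,st}+\delta)$ for $p\ne q$. By (1), each $A\in P$ satisfies

$$\operatorname{vol}A\sum_{p,q\in A}\kappa_{pq}\,y_{pq,st}\ \ge\ \lambda\sum_{p,q\in A}w_pw_q\,y_{pq,st}-\delta(\operatorname{vol}A)^2.$$

Multiplying by $w_sw_t$ and summing over $A$ and over $s\not\sim t$ gives the first bound.

The sum $F_{\alpha^*}(\mu,P)$ runs over tuples with $p\not\sim q$ and $s\sim t$. Every $r$ is separated from $p$ or from $q$, so (3) gives

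$$z_{pqr,st}\le[p\not\sim r]\,y_{st,pr}+[q\not\sim r]\,y_{st,qr}+\delta.$$

The first term contributes

$$\sum_{s\sim t,\ p\not\sim r}w_rw_sw_t\,y_{st,pr}\sum_{q\not\sim p}\kappa_{pq}\ \le\ \eta\Delta_w.$$

The second term contributes the same amount by symmetry. The third contributes at most $\delta U^4$. ∎

The next lemma is the relaxed form of the fact that nested $k$-partitions are equal.

**Lemma 3.** *For all $p,q$, we have $\big|x_{pq}-[p\not\sim q]\big|\le\Delta+n\delta$.*

**Proof.** Let $p\sim q$ with $p\ne q$. Let $S$ consist of $p$, $q$ and one vertex from each other cluster, so $|S|=k+1$. Recall that $y_{pq,pq}=0$. Every other pair of distinct vertices of $S$ is separated by $P$. Testing (5) on the indicator vector of $S$ therefore gives

$$0\le k\big((k+1)x_{pq}+\Delta\big)-(k+1)^2x_{pq}+(k+1)\delta.$$

Hence $x_{pq}\le\Delta+\delta$.

Now let $s\not\sim t$. Build a spanning tree from a tree on each cluster, the edge $\{s,t\}$, and $k-2$ further edges between clusters. In (6), the edges inside clusters contribute at most $\Delta$, and $\{s,t\}$ contributes zero. By (3), each remaining edge contributes at most $1-x_{st}+\delta$. Hence $1-x_{st}\le\Delta+(k-1)\delta$. ∎

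**Proof of Theorem 1.** *Mistakes.* Let $Z^*\in[1,R^4]^D$ list the quartic monomials of $\alpha^*$, and let $\mathcal B=Z^*+[0,\varepsilon/10]^D$. We show that every cut in Step 3 retains $\mathcal B$.

Suppose the algorithm errs. Then some $x_{pq}$ differs from $[p\not\sim q]$ by at least $\frac12$, and Lemma 3 gives $\Delta_w\ge\frac14$.

Since $\lambda>0$, each cluster is connected, and every nonzero edge has weight at least 1. If the extreme values of $f$ on $A$ differ by 1, Cauchy–Schwarz along a path gives $\sum_{p,q\in A}\kappa_{pq}(f_p-f_q)^2\ge1/n$. The sum on the right of (1) is at most $(\operatorname{vol}A)^2$. Therefore

$$\lambda\ge\frac1{nU},\qquad \lambda\Delta_w\ge\frac1{4nU},\qquad \delta U^4\le\frac{\varepsilon}{25}\lambda\Delta_w.\tag{8}$$

The gap gives $2\eta\le(1-\varepsilon/3)\lambda$. By Lemma 2 and (8),

$$F_{\alpha^*}(P,\mu)\ge(1-\varepsilon/25)\lambda\Delta_w,\qquad F_{\alpha^*}(\mu,P)\le(1-\varepsilon/4)\lambda\Delta_w.$$

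Every $Z\in\mathcal B$ satisfies $Z^*\le Z\le(1+\varepsilon/10)Z^*$ entrywise, and $F_Z$ has nonnegative coefficients. Thus

$$\Phi_Z(P,\mu)\ge\Big[1-\frac\varepsilon{25}-\Big(1+\frac\varepsilon{10}\Big)\Big(1-\frac\varepsilon4\Big)\Big]\lambda\Delta_w\ge\frac{\varepsilon}{10}\lambda\Delta_w\ge\frac{\varepsilon}{40nU}>\delta.$$

On the other hand, $P\in\mathcal M_\delta$, so Step 1 gives $\Phi_{Z_i}(P,\mu)\le\delta$. The cut is therefore nonzero and retains $\mathcal B$. The cutting-plane guarantee yields the mistake bound.

*Running time.* The set $\mathcal M_\delta$ lies in a unit cube of dimension $O(n^5)$. Membership is decidable in polynomial time, since (6) is a minimum spanning tree computation.

Changing each free coordinate of a partition by at most $\delta/n^2$, within $[0,1]$, preserves (3)–(6). Indeed, the scalar constraints change by at most $2\delta/n$. The matrices change by at most $\delta/n$ per entry, and hence by at most $\delta$ in norm. So $\mathcal M_\delta$ contains a known cube of side $\delta/n^2$.

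Over a convex body with these properties, the ellipsoid method minimizes an efficiently approximable convex function to any given number of bits in polynomial time [22, §4.3]. Applied to linear functions, it evaluates $h(\mu)=\max_{\nu\in\mathcal M_\delta}\Phi_{Z_i}(\nu,\mu)$. Applied again, it minimizes the convex function $h$, whose minimum over $\mathcal M_\delta$ is zero by (7). Moving the approximate minimizer slightly toward the center of the known cube makes it exactly feasible. The Lipschitz constant of $h$ has polynomial bit length, so polynomial precision achieves $h(\mu)\le\delta$. ∎

**Irrelevant kernels.** Zero weights can be allowed, provided degrees remain positive. Let $n$ and $U$ be upper bounds over the whole sequence, and raise each zero weight to $\tau=\varepsilon/(100nU^2)$. This adds at most $\tau U\le\varepsilon\lambda/100$ to the leakage, and divides $\lambda$ by at most $1+\varepsilon/100$. The gap remains at least $2+\varepsilon/2$. After rescaling the weights, Theorem 1 gives $O(d^4\log(dU/\varepsilon))$ mistakes.

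**Corrupted labels.** Suppose $c$ of the labels are arbitrary, and let $M$ be the bound of Theorem 1. Restart the algorithm after every $M+1$ mistakes. Each completed run contains a corrupted label, so there are at most $(c+1)(M+1)$ mistakes.

### 3.1. Relationship to the single-ratio variant

The starting point of [2] is the objective $\mathcal C(S,V\setminus S)/\mathcal C(S,S)$. Given seed vertices $a\in S$ and $b\notin S$, it can be minimized in polynomial time [23]. We treat the seeds as part of the instance, and read the ratio as $+\infty$ when its denominator vanishes. For this objective the method needs no gap assumption, and its hypothesis is a $d\times d$ matrix, as in [2].

**Theorem 2.** *Let $\alpha^*\in\{1,\dots,R\}^d$. Suppose each instance has $\sum_{l,p,q}\kappa^{(l)}_{pq}\le U$ and is labeled by the unique minimizer $S^*$ of the seeded ratio. Then a deterministic polynomial-time learner makes $O(d^2\log(2dRU))$ mistakes.*

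**Proof.** Use the polytope of points $\mu=(x,y,z)$ with $x\in[0,1]^V$, $x_a=1$, $x_b=0$ and

$$(x_p-x_q)_+\le y_{pq}\le1,\qquad 0\le z_{pq}\le\min(x_p,x_q).$$

A set is encoded by its indicator $x$, with the least $y$ and the greatest $z$. Put $u_l(\mu)=\sum\kappa^{(l)}_{pq}y_{pq}$ and $v_l(\mu)=\sum\kappa^{(l)}_{pq}z_{pq}$, and define

$$\Phi_Z(\mu,\nu)=\sum_{l,m}Z_{lm}\big(v_l(\mu)u_m(\nu)-v_l(\nu)u_m(\mu)\big).$$

Linear programming finds $\mu$ with $\Phi_{Z_i}(\nu,\mu)\le0$ for all $\nu$. Predict $S_{1/2}$, where $S_\theta=\{p:x_p\ge\theta\}$, and update as in Step 3.

Let $u=\sum\alpha_l^*u_l$ and $v=\sum\alpha_l^*v_l$. For uniform $\theta\in(0,1]$, we have $u(\mu)\ge\mathbb E\,u(S_\theta)$ and $v(\mu)\le\mathbb E\,v(S_\theta)$. For feasible $S\ne S^*$, the integer $v(S^*)u(S)-v(S)u(S^*)$ is positive. So, with $Z^*=\alpha^*\alpha^{*T}$, a mistake implies

$$\Phi_{Z^*}(S^*,\mu)\ge\Pr[S_\theta\ne S^*]\ge\tfrac12.$$

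Raising entries of $Z^*$ by at most $1/(4U^2)$ lowers the left side by at most $\frac14$. Every cut therefore retains a fixed cube of that side, and the bound follows. ∎

## 4. Hardness Results

Call a PAC learner *efficient* if it reaches error $1/10$ with probability $9/10$, in time polynomial in the size of the instances. Its hypothesis may be any polynomial-time predictor.

Theorems 3 and 4 assume that Regev's public-key encryption scheme is semantically secure, which follows from the Learning with Errors (LWE) assumption [24]. We need only the following facts about the scheme. The secret $s$ is a vector over $\mathbb Z_q$, where $q$ is polynomially bounded. A ciphertext $(a',b)$ of one bit is decrypted by a known function of $b-\langle a',s\rangle\bmod q$. Decryption fails with negligible probability.

A *query* is a vector $a\in\mathbb Z_{\ge0}^m$ together with a table $g:\{0,\dots,N\}\to\{\pm1\}$, where $N=\sum a_i$. Its *answer* under $\sigma\in\{0,1\}^m$ is $g(\langle a,\sigma\rangle)$. We hide $\sigma$ in the weights $\alpha_0^*=1$ and $\alpha_i^*=1+\sigma_i$, and we write

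$$\zeta=\sum_{i\ge1}a_i\alpha^*_i=N+\langle a,\sigma\rangle.$$

A matrix whose entries are nonnegative combinations of $1$ and $\zeta$ then specifies $m+1$ basis kernels, which do not depend on $\sigma$.

**Lemma 4.** *Suppose that, in time $\operatorname{poly}(m,N)$, each query can be turned into an instance and two distinct partitions $P^+,P^-$. Suppose that for every $\sigma$, the label is $P^+$ if the answer is $+1$ and $P^-$ otherwise. Then, under LWE, these labels have no efficient learner.*

**Proof.** Let $\sigma$ be the binary expansion of $s$. Given a ciphertext, let $a$ list the residues $2^ja_i'\bmod q$. Then $\langle a,\sigma\rangle\equiv\langle a',s\rangle \pmod q$, so decryption is the answer to a query with $N\le mq$. An adversary encrypts random bits with the public key and converts them to labeled instances. All labels are correct except with negligible probability. The learned predictor then decrypts a fresh random bit with probability at least $0.81-o(1)$, contradicting semantic security. ∎

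**Lemma 5.** *Given a query, distinct positive integers $b_1,\dots,b_k$ with $k>N$, and a rational $\tau>0$, one can compute in polynomial time rationals $\theta>0$ and $c_1,\dots,c_k$ such that $\sum|c_j|\le\tau$ and*

$$\sum_{j=1}^k\frac{c_j}{\zeta+b_j}=\theta\,g(\zeta-N)\qquad(\zeta=N,\dots,2N).$$

**Proof.** Set $c_j=0$ for $j>N+1$. The remaining system has a nonsingular Cauchy matrix. Solve it with $\theta=1$ and rescale. ∎

### 4.1. Below the threshold

**Theorem 3.** *Fix $0<\varepsilon<1$. Under LWE, optimal normalized cuts have no efficient learner. This holds even if $\alpha^*\in\{1,2\}^d$, all basis kernels are PSD, every graph is a cycle with self-loops, and the optimum is unique, has gap $2-\varepsilon$, and can be computed in polynomial time from $\alpha^*$.*

**Proof.** Given a query, let $k$ be the least odd integer exceeding $\max(N,2)$. Put $\tau=1/\lceil10k/\varepsilon\rceil$ and $H=3k/\tau$. Apply Lemma 5 with $b_j=2H+j$. With indices modulo $k$, define

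$$e_j=\tfrac12(c_j-c_{j+1}+\dots+c_{j+k-1}).$$

Then $e_j+e_{j+1}=c_j$ and $|e_j|\le\tau$.

On the cycle with vertices $1,\dots,2k$, give the edge $\{2j-1,2j\}$ weight $1+e_j$, and the edge $\{2j,2j+1\}$ weight 1. Add self-loops so that

$$w_{2j-1}=H,\qquad w_{2j}=H+\zeta+j.$$

Each basis kernel is nonnegative and diagonally dominant, hence PSD. Cycle edges have weights in $[1-\tau,1+\tau]$, and degrees lie in $[H,(1+\tau)H]$.

Let $P^+$ consist of the pairs $\{2j-1,2j\}$, and let $P^-$ consist of the pairs $\{2j,2j+1\}$. In both, the $j$th pair has volume $\zeta+b_j$. Therefore

$$\operatorname{NCut}(P^-)-\operatorname{NCut}(P^+)=\sum_j\frac{e_j+e_{j+1}}{\zeta+b_j}=\theta\,g(\langle a,\sigma\rangle).\tag{9}$$

Both partitions have NCut at most $(1+\tau)k/H$.

Consider any other $k$-partition. Let its $j$th cluster have $\ell_j$ vertices and $\beta_j\ge2$ boundary edges. We claim that $\sum\beta_j/\ell_j\ge k+\frac12$. If there is a singleton, this follows by summing $2/\ell\ge2-\ell/2$, which has slack $\frac12$ at $\ell=1$. Otherwise all clusters are pairs, and one of them is not an edge and so has $\beta_j=4$. This proves the claim. The partition thus has NCut at least

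$$(1-2\tau)(k+\tfrac12)/H>(1+\tau)k/H.$$

So the optimum is unique, and (9) decides whether it is $P^+$ or $P^-$.

A cluster $\{p,q\}$ has connectivity $\kappa_{pq}(1/w_p+1/w_q)$. Hence both $P^+$ and $P^-$ satisfy

$$\lambda\ge\frac{2(1-\tau)}{(1+\tau)H},\qquad\eta\le\frac{1+\tau}H,\qquad\frac\lambda\eta\ge2(1-3\tau)\ge2-\varepsilon.$$

Lemma 4 completes the proof. ∎

The margin $\theta$ in (9) may be exponentially small. The theorem concerns predicting the partition, not approximating its value. The two candidate partitions, however, share no cluster.

### 4.2. The spectral relaxation

The two-way spectral rule [1] solves $(\operatorname{diag}(w)-\kappa)f=\lambda_2\operatorname{diag}(w)f$ for the second smallest eigenvalue $\lambda_2$. We consider the version that splits the vertices by the sign of $f$.

**Theorem 4.** *Under LWE, the partitions produced by this rule have no efficient learner, even for $\alpha^*\in\{1,2\}^d$.*

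**Proof.** Apply Lemma 5 with $k=N+1$, $b_j=j$ and $\sum|c_j|\le\frac14$. Take vertices $u,v,o,h_1,\dots,h_k$. For a small rational $\rho>0$, the nonzero weights are

$$\kappa_{h_ju}=2(\zeta+j)+c_j,\qquad\kappa_{h_jv}=\zeta+j-c_j,$$

$$\kappa_{oh_j}=3\rho,\qquad\kappa_{ov}=k\rho,\qquad\kappa_{uu}=\kappa_{vv}=1/\rho.$$

Let $f$ be any second eigenvector with $\|f\|_\infty=1$. Write $\approx$ for equality up to $\rho$ times a fixed polynomial in $k$.

Every function supported on $\{u,v\}$ has Rayleigh quotient $\approx0$, so $\lambda_2\approx0$. The eigenvector equation then gives

$$f_{h_j}\approx\frac{\kappa_{h_ju}f_u+\kappa_{h_jv}f_v}{3(\zeta+j)},\qquad f_o\approx\frac{3\sum_jf_{h_j}+kf_v}{4k}.$$

These are convex combinations, so $\max(|f_u|,|f_v|)\approx1$. The graph is connected, so $\sum w_pf_p=0$, which gives $f_u+f_v\approx0$. Up to a global sign, therefore,

$$f_u\approx1,\qquad f_v\approx-1,\qquad f_{h_j}\approx\frac13+\frac{2c_j}{3(\zeta+j)}\ge\frac16,\qquad f_o\approx\frac{\theta\,g(\langle a,\sigma\rangle)}{2k}.$$

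Take $\rho=\theta/\operatorname{poly}(k)$ small enough. The negative side is then $\{v\}$ if the answer is $+1$, and $\{v,o\}$ otherwise. Apply Lemma 4. ∎

### 4.3. Recovering the weights

**Theorem 5.** *Fix $\gamma>2$ and let $T=\lceil40\gamma\rceil$. Given labeled instances with $n=3$, $k=2$ and PSD basis kernels, it is NP-hard to distinguish between the following cases:*

*(a) some $\alpha\in[1,T^3]^d$ gives every label gap $\gamma$;*

*(b) no $\alpha\ge0$ with positive degrees makes every label the unique optimum.*

*Consequently, unless NP = RP, no polynomial-time PAC learner for gap $\gamma$ can use kernel weights as its hypotheses.*

**Proof.** Let $h=2T^2$, and let $a,b,c,e$ be linear forms in $\alpha$ with nonnegative coefficients. The gadget $G(a,b,c,e)$ is the path $p,o,q$ with $\kappa_{po}=a$ and $\kappa_{oq}=c$. Self-loops are chosen so that

$$w_p=2a+he,\qquad w_q=2c+hb,\qquad w_o=w_p+w_q.$$

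Its basis kernels are nonnegative and diagonally dominant. Its label is $\{\{p\},\{o,q\}\}$. The gadget has two properties.

First, if $2c\le hb$, then $\eta\le a/(he)$ and $\lambda\ge c/w_q\ge c/(2hb)$. So the label has gap $ce/(2ab)$.

Second, the label has NCut at least $a/w_p$, while separating $q$ costs at most $2c/w_q$. If the label is optimal, then $a(2c+hb)\le2c(2a+he)$. Since $h\ge1$, this implies

$$ab\le2ac+2ce.\tag{10}$$

Given a 3-SAT formula, introduce a weight $\alpha_0$ and one weight for each literal. For each variable $x$, include $G(\alpha_x,\alpha_{\bar x},\alpha_0,\alpha_0)$. For each clause, include $G(\alpha_0,20\alpha_0,\alpha_0,e)$, where $e$ is the sum of the weights of its three literals.

Suppose the formula is satisfiable. Set $\alpha_0=1$, give true literals weight $T$, and give false literals weight $T^{-2}$. Then $2c\le hb$ in every gadget, and every gap is at least $T/40\ge\gamma$. Scaling by $T^2$ gives (a).

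Conversely, suppose every label is the unique optimum. Then $\alpha_0>0$, since otherwise separating $q$ costs nothing. Scale so that $\alpha_0=1$. By (10), $\alpha_x\alpha_{\bar x}\le2\alpha_x+2$, so complementary literals cannot both have weight at least 3. Also by (10), each clause has $e\ge9$, so it contains a literal of weight at least 3. Setting all such literals true satisfies the formula.

For the last statement, run the learner on the uniform distribution over the gadgets, with target error below the reciprocal of their number. Then check its output on every gadget. ∎

## Conclusions

With an unknown combination of kernels, $k$-way NCuts is learnable in polynomial time at every gap above 2 and, under LWE, at no gap below 2. The results support the choices made in [2] to work with discrete partitions and to lift products of weights. They also show that the final rounding to weights is intractable in the worst case and unnecessary for prediction.

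Our relaxation has $O(n^5)$ variables, and we make no claim that it is practical. It remains open whether a smaller relaxation suffices, whether the exponent 4 can be lowered, and what can be learned when leakage is small only on average.

## References

1. J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.
2. L. Mukherjee, V. Singh, J. Peng, C. Hinrichs. Learning kernels for variants of normalized cuts: convex relaxations and applications. *CVPR*, 2010.
3. M. Meilă, J. Shi. Learning segmentation by random walks. *NIPS*, 2000.
4. T. Cour, N. Gogin, J. Shi. Learning spectral graph segmentation. *AISTATS*, 2005.
5. F. Bach, M. Jordan. Learning spectral clustering, with application to speech separation. *JMLR*, 2006.
6. M. Meilă, S. Shortreed, L. Xu. Regularized spectral learning. *AISTATS*, 2005.
7. R. Lajugie, S. Arlot, F. Bach. Large-margin metric learning for partitioning problems. arXiv:1303.1280.
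8. M.-F. Balcan, T. Dick, M. Lang. Learning to link. arXiv:1907.00533.
9. M.-F. Balcan, C. Seiler, D. Sharma. Accelerating ERM for data-driven algorithm design using output-sensitive techniques. arXiv:2204.03569.
10. D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
11. S. Jabbari, R. Rogers, A. Roth, Z. S. Wu. Learning from rational behavior: predicting solutions to unknown linear programs. arXiv:1506.02162.
12. S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.
13. S. Ling, T. Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. arXiv:1806.11429.
14. M. Boedihardjo, S. Deng, T. Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627.
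15. P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
16. J. Naor, Y. Rabani. Tree packing and approximating $k$-cuts. *SODA*, 2001.
17. L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optimization*, 1991.
18. L. Pitt, L. Valiant. Computational limitations on learning from examples. *JACM*, 1988.
19. M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
20. A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
21. P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.
22. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
23. D. Hochbaum. Polynomial time algorithms for ratio regions and a variant of normalized cut. *IEEE TPAMI*, 2010.
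24. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
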